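\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Spectral gaps and the condensation of real roots\\ of random polynomials with stationary coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the real roots of $\sum_{k=0}^n \xi_k e^{-\mu k^\alpha/2}x^k$, where $(\xi_k)$ is any nonzero real stationary ergodic sequence with a finite logarithmic moment. For independent Gaussian $\xi_k$, Schehr and Majumdar found that a positive fraction of the roots is real only when $\alpha\ge2$. We compute the almost sure limit of this fraction for every such sequence and every $\alpha\ne2$. It vanishes for $0\le\alpha\le1$, and it is given by Descartes' rule of signs for $\alpha>2$. For $1<\alpha<2$ it equals $(\theta_++\theta_-)/\pi$, where $\theta_+$ and $\theta_-$ are the distances from the spectrum of the sequence to the frequencies $0$ and $\pi$. In this range the roots therefore condense on the real axis if and only if there is a spectral gap at one of these frequencies. In a suitable variable, all but $o(n)$ of the spacings of the condensed roots then approach $\pi/\theta_\pm$. At $\alpha=2$ the limit exists for all but countably many $\mu$ and connects the two formulas. For the weights $(k!)^{-\beta}$, which include Weyl polynomials, we compute the fraction on each half-axis for all $\beta\ne2\theta_\pm/\pi$. In the presence of a gap it jumps at this critical value.
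\end{abstract}

\section{Introduction}

The classical results of Bloch and P\'olya \cite{BP}, Littlewood and Offord \cite{LO} and Kac \cite{Kac} show that a random algebraic equation usually has few real solutions. With independent Gaussian coefficients, the mean number $\langle N_n\rangle$ of real roots in degree $n$ is of order $\log n$ for Kac's polynomials and of order $\sqrt n$ for Weyl polynomials. Schehr and Majumdar \cite{SM} asked which random polynomials have instead a positive fraction of real roots, a phenomenon that they named \emph{condensation}. Noting the difficulty of this question for general coefficients, they examined the family
\begin{equation}\label{P}
P_n(x)=\sum_{k=0}^n \xi_k\,e^{-V(k)}x^k,\qquad V(k)=\frac\mu2\,k^\alpha,\qquad \alpha\ge0,\quad\mu>0,
\end{equation}
with independent standard Gaussian $\xi_k$. They found $\langle N_n\rangle$ to be of order $\log n$ for $\alpha<1$, of order $n^{\alpha/2}$ for $1<\alpha<2$, and of order $n$ for $\alpha\ge2$. Their explanation is that for $\alpha>2$ each monomial in turn dominates all the others. Intermediate growth rates have since been constructed for a wide class of independent coefficients \cite{MO}. For dependent coefficients, Kac's law at $\alpha=0$ is known to persist for Gaussian sequences with a continuous positive spectral density \cite{Mat}.

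An old deterministic example suggests that domination is not the only mechanism. Szeg\H o \cite{Sz} showed that the Taylor polynomials of $\cos x$ have a limiting fraction $2/(\pi e)$ of real roots. Yet no monomial dominates at large $x$, and the weights $1/k!$ decay more slowly than $e^{-V(k)}$ for any $\alpha>1$. After a random shift, the multipliers $1,0,-1,0,\dots$ of this example form a stationary sequence.

Here we decide when condensation occurs for general stationary sequences. Our only assumption, in force throughout the paper, is the following.
\begin{quote}
(A) $\xi=(\xi_k)_{k\in\Z}$ is real, stationary and ergodic, $\Prob(\xi_0\ne0)>0$, and $\langle\log^+|\xi_0|\rangle<\infty$.
\end{quote}
The answer involves the \emph{spectrum} $\Sigma$ of $\xi$. A frequency lies outside $\Sigma$ if, uniformly for $\theta$ near that frequency,
\begin{equation}\label{abel}
\sum_{k\in\Z}\xi_k\,r^{|k|}e^{ik\theta}\longrightarrow0\qquad(r\uparrow1).
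\end{equation}
The set $\Sigma\subset\R$ is closed, nonempty, symmetric, $2\pi$-periodic and almost surely constant. If $\langle\xi_0^2\rangle<\infty$, it is the support of the spectral measure $\nu$ defined by $\langle\xi_0\xi_k\rangle=\int e^{ik\theta}d\nu(\theta)$. We set
\[
d(b)=\dist(b,\Sigma),\qquad \theta_+=d(0),\qquad\theta_-=d(\pi).
\]
We also need the densities of sign changes of $(\xi_k)$ and $((-1)^k\xi_k)$. With $\tau=\min\{k\ge1:\xi_k\ne0\}$, these are
\[
D_\pm=\Prob\big((\pm1)^\tau\xi_0\xi_\tau<0\big).
\]
If $\xi_0\neq0$ almost surely, then $D_++D_-=1$. Let $N_n^+$ and $N_n^-$ count the positive and the negative roots with multiplicity, both being $0$ for the zero polynomial.

\begin{theorem}\label{T1}
Under (A), almost surely,
\[
\lim_{n\to\infty}\frac{N_n^\pm}{n}=
\begin{cases}
0,&0\le\alpha\le1,\\
\theta_\pm/\pi,&1<\alpha<2,\\
D_\pm,&\alpha>2.
\end{cases}
\]
In particular, for $1<\alpha<2$ the roots condense if and only if $0\notin\Sigma$ or $\pi\notin\Sigma$.
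\end{theorem}

The same limits hold for $\langle N_n^\pm\rangle/n$ by bounded convergence. The substance of the theorem is its middle line: a spectral gap at $0$ or $\pi$ moves the threshold for condensation from $\alpha=2$ to $\alpha=1$, and nothing else does.

For example, let $\xi$ be the centered Gaussian sequence for which $\nu$ is the uniform probability on $\{\theta_+\le|\theta|\le\pi-\theta_-\}$. Each coefficient has the same law as in \cite{SM}, and the sequence is mixing. Nevertheless, for $1<\alpha<2$ the fraction of real roots can take any value in $[0,1)$. With $\theta_\pm$ small, arbitrarily weak correlations already turn $n^{\alpha/2}$ real roots into a number proportional to $n$. On the other hand, a non-periodic ergodic sequence with finitely many values has $\Sigma=\R$ \cite[Theorem 6]{BNS}, so it never gives condensation for $\alpha<2$.

The second result describes the new condensed phase. As in \cite{SM}, we use for $|x|>1$ the variable
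\begin{equation}\label{Y}
Y=\Big(\frac{2}{\mu\alpha}\log|x|\Big)^{1/(\alpha-1)},\qquad\text{that is,}\quad \log|x|=V'(Y).
\end{equation}

\begin{theorem}\label{T2}
Assume (A) and $1<\alpha<2$. The following hold almost surely.
\begin{enumerate}
\item[(i)] Suppose $\theta_+>0$, and let $Y_1\le Y_2\le\cdots$ correspond to the roots of $P_n$ in $(1,\infty)$. For every $\eps>0$, all but $o(n)$ of the indices $j$ satisfy $|Y_{j+1}-Y_j-\pi/\theta_+|\le\eps$. The same holds for the roots in $(-\infty,-1)$ with $\theta_-$ in place of $\theta_+$.
\item[(ii)] The empirical distribution of the arguments of the nonzero complex roots converges weakly, on the circle $\R/2\pi\Z$, to
\begin{equation}\label{sigma}
\sigma=\frac1{2\pi}\Big(\mathbf 1_\Sigma(b)\,db+\sum_G|G|\,\delta_{\operatorname{mid}(G)}\Big).
\end{equation}
Here $G$ runs over the arcs complementary to $\Sigma$, and $\operatorname{mid}(G)$ is the midpoint of $G$.
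\end{enumerate}
\end{theorem}

The real roots thus form locally a crystal. Unlike the one found in \cite{SM} for $\alpha>2$, it is not tied to the integers, and its period varies continuously with the gap. The two kinds of condensation are connected at $\alpha=2$.

\begin{theorem}\label{T3}
Assume (A) and $\alpha=2$. For each $\mu$ outside a countable set, $N_n^\pm/n$ converges almost surely to the mean number $\Phi_\pm(\mu)$ of zeros $Y\in[0,1)$ of $\sum_{k\in\Z}(\pm1)^k\xi_ke^{-\mu(Y-k)^2/2}$. Along these values of $\mu$, one has $\Phi_\pm(\mu)\to\theta_\pm/\pi$ as $\mu\to0$, and $\Phi_\pm(\mu)\to D_\pm$ as $\mu\to\infty$.
\end{theorem}

Finally, we resolve the jump at $\alpha=1$. Between $\alpha=1$ and $\alpha>1$ lie the polynomials
\begin{equation}\label{Q}
Q_n(x)=\sum_{k=0}^n\xi_k\frac{x^k}{(k!)^\beta},\qquad\beta>0 .
\end{equation}

\begin{theorem}\label{T4}
Assume (A), and let $N_n^\pm$ refer to $Q_n$. If $\theta_\pm<\pi\beta/2$, or if $\beta=1$, then almost surely
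\[
\frac{N_n^\pm}{n}\longrightarrow\frac{\beta s}{\pi}\,\sin\frac{\theta_\pm}{\beta},\qquad\text{where $s\in(0,1]$ solves}\quad 1+\log s=s\cos\frac{\theta_\pm}{\beta}.
\]
If $\theta_\pm>\pi\beta/2$ and $\beta\ne1$, then $N_n^\pm/n\to0$ almost surely.
\end{theorem}

When $\theta_+>0$ there is therefore a first order transition at $\beta_c=2\theta_+/\pi$, where the fraction of positive roots jumps from $0$ to $\beta_c/(\pi e)$. Weyl polynomials ($\beta=1/2$) condense on the positive axis when $0<\theta_+<\pi/4$, but not when $\theta_+=0$ or $\theta_+>\pi/4$. For $\beta=1$ and $\theta_\pm=\pi/2$ we recover Szeg\H o's constant. We do not treat the critical value $\beta=\beta_c$ unless it equals $1$.

The closest earlier results concern complex zeros. Borichev, Nishry and Sodin \cite{BNS} showed that the spectrum determines the angular distribution of the zeros of $\sum\xi_kz^k/k!$ for stationary Gaussian $\xi$. Levin \cite{Levin} had done this for almost periodic $\xi$. Equidistribution in the absence of gaps is studied for much more general multipliers in \cite{BBS1,BBS2}, and for independent ones in \cite{KZ}. We borrow from \cite{BNS} the use of subharmonic limits and of Hopf's lemma, and Theorem~\ref{T2}(ii) is the counterpart of these results under (A).

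An angular distribution cannot tell real roots from nearly real ones. For this we split into positive and negative frequencies, an idea from the Sturm--Hurwitz theory of oscillation. In that theory Eremenko and Novikov \cite{EN}, who also use Beurling--Malliavin multipliers, proved that a spectral gap forces a \emph{lower} bound on the density of sign changes. Here the gap gives the exact number of real roots and their spacing, without any Gaussian, mixing or finite variance hypothesis.

Section 2 sets up the tools. Sections 3 to 6 deal with $\alpha\le1$, $1<\alpha<2$, $\alpha>2$ and $\alpha=2$, and section 7 with the factorial weights. Section 8 interprets the results in terms of diffusion, and section 9 concludes. Two technical lemmas are proved in the appendices.

\section{General framework}

\paragraph{The spectrum.} Put $X_k=\log^+|\xi_k|$. By the Borel--Cantelli lemma, $X_k\le|k|$ for large $|k|$. Moreover $\sum_{k\ge1}k^{-2}\langle X_0^2\mathbf 1_{X_0\le k}\rangle<\infty$, because $\langle X_0\rangle<\infty$. Hence, almost surely,
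\begin{equation}\label{growth}
\sum_{k\in\Z}\frac{(\log^+|\xi_k|)^2}{1+k^2}<\infty,\qquad\text{and in particular}\quad\log^+|\xi_k|=o(|k|).
\end{equation}
The series $\hat\xi(\theta)=\sum_k\xi_ke^{-ik\theta}$ is thus a periodic hyperfunction (see \cite[Chapter 9]{Hor}). Equivalently, $u(e^{ik\theta})=\xi_k$ defines an analytic functional $u$ on the circle. Its support is symmetric because $\xi$ is real. The complement of the support consists of the arcs across which $\sum_{k\ge0}\xi_kz^k$ and $-\sum_{k<0}\xi_kz^k$ continue each other analytically. By the reflection principle for harmonic functions, this is the same as (\ref{abel}), so the support is $\Sigma$. Consequently $u$ acts on functions holomorphic near $\Sigma$ in $\C/2\pi\Z$, and for every $\delta>0$
\begin{equation}\label{carrier}
|u(\psi)|\le C_\delta\,\sup\{|\psi(\theta)|:\ \theta\in\C,\ \dist(\theta,\Sigma)\le\delta\}.
\end{equation}

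The shift $(T\xi)_k=\xi_{k+1}$ multiplies $u$ by $e^{i\theta}$ and preserves its support, so $\Sigma$ is almost surely constant. If $\langle\xi_0^2\rangle<\infty$, then $u$ is a distribution and $\langle|u(\psi)|^2\rangle=\int|\psi|^2d\nu$ for smooth $\psi$. This gives $\Sigma=\operatorname{supp}\nu$.

Inequality (\ref{carrier}) will supply the upper bounds. For the lower bounds we need each frequency of $\Sigma$ to be visible in a finite stretch of the sequence. For an open interval $I$ and an integer $K\geq1$, let $\mathcal A(I,K)$ be the set of real sequences $\eta$ such that
\begin{equation}\label{visible}
\sup_{\theta\in I}\Big|\sum_k\omega_k\eta_ke^{ik\theta}\Big|\ge\frac1K
\end{equation}
for every finitely supported $\omega:\Z\to[0,1]$ with $\omega_k\ge1-1/K$ for $|k|\le K$. This set is closed in the product topology. By truncation, finite support can be replaced by $\sum_k\omega_k|\eta_k|<\infty$.

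\begin{lemma}\label{Lvis}
If a real sequence satisfies (\ref{growth}) and its spectrum meets $I$, then it belongs to $\mathcal A(I,K)$ for some $K$.
\end{lemma}

The proof is in Appendix A. It follows that $\Prob(\xi\in\mathcal A(I,K))>0$ for some $K$ whenever $I$ meets $\Sigma$. We call a sequence $\eta$ \emph{typical} if it satisfies (\ref{growth}), has spectrum $\Sigma$, and has the following property.
\begin{quote}
(R) For each open interval $I$ meeting $\Sigma$ there is a $K$ such that, for every $a\in\R$ and as $L\to\infty$, one can find integers $j=aL+o(L)$ with $T^j\eta\in\mathcal A(I,K)$.
\end{quote}
Birkhoff's theorem, applied to $T$ and $T^{-1}$ and to rational intervals, shows that $\xi$ is almost surely typical.

We give the proofs for positive roots. Changing $x$ into $-x$ replaces $\xi_k$ by $(-1)^k\xi_k$ and $\Sigma$ by $\Sigma+\pi$. This operation commutes with $T$ up to a global sign, which affects none of the quantities that we average. The same proofs therefore cover negative roots.

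\paragraph{The exponential scale.} We always write $w=a+ib$. Consider a sequence of holomorphic functions $f$ on a domain, a sequence $L\to\infty$, and a continuous function $U$. We write $f\preceq U$ if $L^{-1}\log|f|\le U+o(1)$ locally uniformly. We write $f\simeq U$ if in addition $L^{-1}\log|f|\to U$ in $L^1_{\rm loc}$.

We use the following standard facts \cite[Theorem 4.1.9]{Hor}. If $f\preceq U$, then either $L^{-1}\log|f|\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v\le U$. We call such a $v$ a \emph{limit} of $f$. Along that subsequence,
\begin{equation}\label{hartogs}
\limsup\ \max_{\mathcal C}L^{-1}\log|f|\le\max_{\mathcal C}v\qquad\text{for every compact set }\mathcal C,
\end{equation}
and the counting measure of the zeros of $f$, divided by $L$, converges vaguely to $\Delta v/2\pi$. Also, if $f\simeq U$ and $g\preceq U'$ with $U'<U$, then $f+g\simeq U$. Indeed, $L^{-1}\log|f+g|\to U$ locally in measure, which identifies all the limits.

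\begin{lemma}\label{Lhopf}
Let $y$ be subharmonic in $\C$, with $y\le0$ in an open horizontal strip $S$. Suppose that $w_0\in\partial S$, that $y(w_0)=0$, and that $y(w)\le C|w-w_0|^2$ near $w_0$. Then $y=0$ in $S$.
\end{lemma}

\begin{proof}
Otherwise $y<0$ in $S$ by the maximum principle. Take a small disc $B\subset S$ tangent to $\partial S$ at $w_0$. Comparison with a radial harmonic function in an annulus gives $y(w)\le-c\dist(w,\partial B)$ in $B$, with $c>0$. The mean of $y$ on the circle $|w-w_0|=r$ is then at most $-c'r+Cr^2$, with $c'>0$. This is negative for small $r$, which contradicts $y(w_0)=0$.
\end{proof}

\paragraph{From nearly real zeros to real zeros.} The next lemma is what produces real roots.

\begin{lemma}\label{Lcrystal}
Let $J=[a',a'']$ lie in a domain $\mathcal D$ symmetric about $\R$. Let $H$ be holomorphic in $\mathcal D$, and suppose that $\Theta(a)=\im H(a)$ has $\Theta'>0$ on $J$. Suppose that $f$ is real on the real axis and that, in $\mathcal D$,
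\[
f\simeq\max\{\re H(w),\re H(\bar w)\},\qquad f=g_1+g_2,\qquad g_1\preceq\re H(w),\qquad g_2\preceq\re H(\bar w),
\]
with $g_1,g_2$ holomorphic. Then the zeros $a_1\le\dots\le a_r$ of $f$ in $J$ satisfy
\[
r=\frac L\pi\big(\Theta(a'')-\Theta(a')\big)+o(L),\qquad\sum_{j=1}^{r-1}\big|L\Theta(a_{j+1})-L\Theta(a_j)-\pi\big|=o(L).
\]
\end{lemma}

\begin{proof}
On $J$ we have $\partial_b\re H=-\Theta'<0$. We may thus shrink $\mathcal D$ to a rectangle around $J$ in whose lower half $\re H(w)>\re H(\bar w)$. The limiting measure of the zeros of $f$ is then $\pi^{-1}\Theta'(a)\,da$ on the real axis, so
\begin{equation}\label{rupper}
\pi r\le L\big(\Theta(a'')-\Theta(a')\big)+o(L).
\end{equation}

Write $g^*(w)=\overline{g(\bar w)}$, and put $g=(g_1+g_2^*)/2$. Then $f=g+g^*$ and $g\preceq\re H$. In the lower half of $\mathcal D$ we have $g=f-g^*\simeq\re H$. Since $\re H$ is harmonic, the maximum principle shows that every limit of $g$ equals $\re H$ in all of $\mathcal D$.

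It follows that $g$ has only $o(L)$ zeros $z_p$ in a slightly smaller rectangle. In that rectangle write $g=e^{LH}B\prod_p(w-z_p)$. The harmonic functions $L^{-1}\log|B|$ tend to $0$ in $L^1$, so $B'/B=o(L)$ uniformly on $J$. For a non-real $z_p$, the argument of $a-z_p$ has total variation at most $\pi$ on $J$. For a real $z_p$, the factor $a-z_p$ is real. We can therefore write $g=\varrho\,e^{i\varphi}$ on $J$, with $\varrho$ real, $\varphi$ real and smooth, and
\[
\int_J|\varphi'-L\Theta'|\,da=o(L).
\]

Since $f=2\varrho\cos\varphi$, the phase $\varphi$ changes by at most $\pi$ over an interval free of zeros of $f$. Put $a_0=a'$, $a_{r+1}=a''$ and $s_j=L\Theta(a_{j+1})-L\Theta(a_j)$ for $0\le j\le r$. We obtain $\sum_j(s_j-\pi)_+=o(L)$. On the other hand, (\ref{rupper}) says that $\sum_j(s_j-\pi)\ge-o(L)$. Hence $\sum_j|s_j-\pi|=o(L)$, which gives both claims.
\end{proof}

\paragraph{Windows.} For $\alpha>1$ we examine $P_n$ near $Y=m$, where $1\le m\le n$ is an integer. Put
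\[
L=\frac1{V''(m)}=\frac{2\,m^{2-\alpha}}{\mu\alpha(\alpha-1)},\qquad W(j)=V(m+j)-V(m)-jV'(m).
\]
For $x=e^{V'(m)+w}$ we have $P_n(x)=e^{-V(m)}x^mf(w)$, where
\begin{equation}\label{f}
f(w)=\sum_{j=-m}^{n-m}\eta_j\,e^{-W(j)+jw}
\end{equation}
and $\eta=T^m\xi$. We will first study (\ref{f}) for a \emph{fixed} sequence $\eta$, and then let $\eta$ move along the orbit of $\xi$.

\section{The case $0\le\alpha\le1$}

This is a version of the classical equidistribution theorem \cite{ET}. For $\alpha=1$ the weights can be removed by rescaling $x$, so we may assume $V(k)=o(k)$. On the scale $L=n$, (\ref{growth}) gives $P_n(e^w)\preceq\max(a,0)$.

Cauchy's inequality reads $\max_b|P_n(e^{a+ib})|\ge|\xi_k|e^{-V(k)+ka}$ for $k\le n$. For $a=-1$ we apply it to a fixed $k$ with $\xi_k\neq0$. For $a=1$ we apply it to an index $k=n-o(n)$ with $|\xi_k|\ge c>0$, which exists by Birkhoff's theorem. By (\ref{hartogs}), every limit attains the bound $\max(a,0)$ in each of the half-planes $a<0$ and $a>0$. The maximum principle yields $P_n(e^w)\simeq\max(a,0)$. The limiting distribution of the roots is thus the uniform probability on the unit circle, and $N_n^\pm=o(n)$.

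\section{The case $1<\alpha<2$}

We begin with a single window. We allow $\alpha=2$ here, for use in section 6.

\begin{proposition}\label{Pwin}
Fix $1<\alpha\le2$ and a typical sequence $\eta$. Let $(\mu,m,n)$ run through any sequence along which
\[
\lambda:=\min\{L,\ m/L,\ (n-m)/L\}\longrightarrow\infty .
\]
Then the function (\ref{f}) satisfies
\begin{equation}\label{U}
f\simeq U(w):=\tfrac12\big(a^2-d(b)^2\big)\qquad\text{in }\C .
\end{equation}
If $\theta_+>0$, the hypotheses of Lemma~\ref{Lcrystal} hold in the strip $|b|<\theta_+$ with $H(w)=\frac12(w+i\theta_+)^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: upper bounds for a Gaussian window.} By Poisson summation,
\begin{equation}\label{poisson}
f_0(w):=\sum_{j\in\Z}\eta_je^{-j^2/2L+jw}=\sqrt{2\pi L}\ u\Big(\sum_{l\in\Z}e^{L(w+i\theta+2\pi il)^2/2}\Big),
\end{equation}
where $u$ is the functional of $\eta$, acting in the variable $\theta$. For real $\theta$ we have $\re(w+i\theta)^2=a^2-(b+\theta)^2$. Since $\Sigma$ is symmetric and $\delta$ is arbitrary in (\ref{carrier}), we get $f_0\preceq U$.

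If $\theta_+>0$, we regard $u$ as a functional carried by the interval $[\theta_+,2\pi-\theta_+]$, so that it acts on non-periodic functions. The terms $l\ge0$ of (\ref{poisson}) involve only frequencies $\theta+2\pi l\ge\theta_+$. The terms $l<0$ involve only frequencies at most $-\theta_+$. In the strip $|b|<\theta_+$ this splits $f_0$ into two holomorphic parts, one $\preceq\re H(w)$ and the other $\preceq\re H(\bar w)$.

\emph{Step 2: passage to the true window.} In a gap, $f_0$ is exponentially smaller than its largest term, so the difference between $W(j)$ and $j^2/2L$ cannot be neglected. We express it by a differential operator.

Let $R=\lambda^{1/4}$. For complex $|z|\le RL$, Taylor's formula gives
\begin{equation}\label{taylor}
W(z)-z^2/2L=O(R^3L^2/m)=o(L).
\end{equation}
By Cauchy's estimates, $e^{z^2/2L-W(z)}=\sum_pq_pz^p$ with $|q_p|\le e^{o(L)}(RL)^{-p}$. Put $q(z)=\sum_{p\le L}q_pz^p$. We claim that, locally uniformly in $w$,
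\begin{equation}\label{transfer}
f(w)=q(\partial_w)f_0(w)+O(e^{-AL})\qquad\text{for every fixed }A.
\end{equation}

To see this, compare (\ref{f}) term by term with $q(\partial_w)f_0=\sum_j\eta_jq(j)e^{-j^2/2L+jw}$, using $|\eta_je^{jw}|\le Ce^{C|j|}$. For $|j|\le\sqrt R\,L$ we have
\[
|e^{j^2/2L-W(j)}-q(j)|\le e^{o(L)}R^{-L/2},
\]
so these indices contribute at most $e^{O(L)}R^{-L/2}$ to the difference. For $|j|>\sqrt R\,L$ we bound the two sums separately. In (\ref{f}), the convexity of $W$ and (\ref{taylor}) give $W(j)\ge\sqrt R\,|j|/3$. In the other sum, $j^2/2L\ge\sqrt R\,|j|/2$, and $|q(j)|\le e^{o(L)+|j|}$ because $p!\le L^p$ for $p\le L$. Both tails are therefore $O(e^{-RL/4})$. As $R\to\infty$, this proves (\ref{transfer}).

For a holomorphic function $g$ and a fixed $\delta>0$, Cauchy's estimates give
\[
|q(\partial_w)g(w)|\le e^{o(L)}\sum_{p\le L}\frac{p!}{(\delta RL)^p}\ \max_{|w'-w|\le\delta}|g(w')|\le e^{o(L)}\max_{|w'-w|\le\delta}|g(w')|.
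\]
Thus $q(\partial_w)$ preserves every relation $\preceq$ with a continuous right-hand side. By Step 1 and (\ref{transfer}), $f\preceq U$. If $\theta_+>0$ we also obtain the splitting $f=g_1+g_2$ required in Lemma~\ref{Lcrystal}, the error in (\ref{transfer}) being included in $g_1$.

\emph{Step 3: the lower bound on the spectrum.} Let $a\in\R$ and $b\in\Sigma$, and let $I$ be a bounded open interval containing $b$. Take $K$ and $j=aL+o(L)$ as in (R). Then $W'(j)\to a$, and
\[
|f(W'(j)+i\theta)|=e^{jW'(j)-W(j)}\Big|\sum_k\omega_k\eta_{j+k}e^{ik\theta}\Big|.
\]
Here $\omega_k=e^{-W(j+k)+W(j)+kW'(j)}$ for $-m\le j+k\le n-m$, and $\omega_k=0$ otherwise. By convexity $\omega_k\le1$, and $\omega_k\to1$ for each fixed $k$. Hence (\ref{visible}) applies and gives
\[
\sup_{\theta\in I}L^{-1}\log|f(W'(j)+i\theta)|\ge a^2/2-o(1).
\]
No subsequence can therefore tend to $-\infty$. Let $v$ be a limit of $f$. We apply (\ref{hartogs}) to shrinking neighborhoods of $a+ib$. By upper semicontinuity $v(a+ib)\ge a^2/2$, so $v=U$ on $\R+i\Sigma$.

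\emph{Step 4: propagation into the gaps.} Let $\theta_1$ be an endpoint of a component of $\R\setminus\Sigma$. Let $S$ be the strip where $b$ lies between $\theta_1$ and the midpoint of that component. In $S$ we have $U=\frac12\re(w-i\theta_1)^2$. The subharmonic function $y=v-\frac12\re(w-i\theta_1)^2$ satisfies $y\le0$ in $S$ and $y(i\theta_1)=0$. Since $v\le a^2/2$, it also satisfies $y\le\frac12(b-\theta_1)^2$ everywhere. Lemma~\ref{Lhopf} gives $v=U$ in $S$.

Thus every limit equals $U$ almost everywhere, which is (\ref{U}). Finally, for $|b|<\theta_+$ we have $d(b)=\theta_+-|b|$, so $U=\max\{\re H(w),\re H(\bar w)\}$ there.
\end{proof}

\paragraph{The zeros in one window.} The function $\frac12(b^2-d(b)^2)=\max_{\theta\in\Sigma}(b\theta-\theta^2/2)$ is convex, and its derivative is the point of $\Sigma$ nearest to $b$. Differentiating once more gives
\[
\Delta U/2\pi=da\otimes\sigma(db)
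\]
on the cylinder $\C/2\pi i\Z$, with the probability measure $\sigma$ of (\ref{sigma}).

Fix $\eps>0$ and a continuous function $\chi$ on the circle. We call the window $(m,n)$ \emph{good} for $\eta$ if $f\not\equiv0$ and its zeros in the part $0<a<1$ of the cylinder have the following properties:
\begin{enumerate}
\item[(a)] their number is within $\eps L$ of $L$, and the sum of $\chi(b)$ over them is within $\eps L$ of $L\int\chi\,d\sigma$;
\item[(b)] the number of those with $b=0$ is within $\eps L$ of $L\theta_+/\pi$;
\item[(c)] if $\theta_+>0$, at most $\eps L$ of the spacings between consecutive zeros with $b=0$, measured in the variable $Y$, differ from $\pi/\theta_+$ by more than $\eps$.
\end{enumerate}
For a typical $\eta$, all windows with $\lambda$ large enough are good. Indeed, (a) follows from (\ref{U}). So does (b) when $\theta_+=0$, because then $\sigma(\{0\})=0$. When $\theta_+>0$, (b) and (c) follow from Lemma~\ref{Lcrystal}, since $\Theta(a)=\theta_+a$ and $dY/da=1/V''(Y)=L(1+o(1))$.

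\paragraph{Summing over windows.} Now fix $\mu$ and $1<\alpha<2$. Let $\mathcal G_K$ be the set of sequences for which all windows with $\lambda\ge K$ are good. We have just seen that $\Prob(\xi\in\mathcal G_K)\to1$ as $K\to\infty$. Choose a large $K$ for which this probability exceeds $1-\eps$.

Since $L$ is proportional to $m^{2-\alpha}$, only $o(n)$ of the integers $m\le n$ have $\lambda<K$. By Birkhoff's theorem, almost surely and for large $n$, there are at least $(1-2\eps)n$ integers $m\le n$ with $\lambda\ge K$ and $T^m\xi\in\mathcal G_K$. Let $m_1$ be the first of them, and let $m_{p+1}$ be the first one with $V'(m_{p+1})\ge V'(m_p)+1$. The annuli
\[
V'(m_p)<\log|x|<V'(m_p)+1
\]
are disjoint, and (a)--(c) hold in each of them with $L=L_p:=1/V''(m_p)$.

Each step of the selection uses up at most $(1+\eps)L_p$ of our integers, provided $K$ is large. Hence $\sum_pL_p\ge(1-3\eps)n$. By (a), the annuli contain at least $(1-\eps)\sum_pL_p$ roots. But $P_n$ has at most $n$ roots. It follows that $\sum_pL_p=(1+O(\eps))n$, and that only $O(\eps n)$ roots lie outside the annuli. We therefore need no estimate for the other windows.

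The number of annuli is $o(n)$. Summing (a)--(c) over them, and letting $\eps\to0$ with $\chi$ in a countable dense set, proves Theorem~\ref{T1} for $1<\alpha<2$ and both parts of Theorem~\ref{T2}.

\section{The case $\alpha>2$}

Here we adapt the domination argument of \cite{SM}. Descartes' rule of signs and Birkhoff's theorem give $\limsup N_n^+/n\le D_+$.

For $\alpha\ge2$ and $j\ge-m$ we have $V''(m+tj)\ge(1-t)^{\alpha-2}/L$ for $0\le t\le1$. Taylor's formula then gives $W(j)\ge j^2/(\alpha L)$. If $L\le\ell$, it follows that
\[
|f(0)-\eta_0|\le S_\ell(\eta):=\sum_{j\ne0}|\eta_j|e^{-j^2/(\alpha\ell)}.
\]
Thus $P_n(e^{V'(m)})$ has the sign of $\xi_m$ whenever $|\xi_m|>S_\ell(T^m\xi)$. The nonzero terms $\xi_m$ that fail this test have density $p(\ell)=\Prob(0<|\xi_0|\le S_\ell(\xi))$, and $p(\ell)\to0$ as $\ell\to0$ by (\ref{growth}). Deleting one term of a sequence removes at most two sign changes. Therefore, if $L\le\ell$ for all large $m$, then almost surely
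\begin{equation}\label{descartes}
D_+-2p(\ell)\le\liminf\frac{N_n^+}n\le\limsup\frac{N_n^+}n\le D_+ .
\end{equation}
For $\alpha>2$ we have $L\to0$ as $m\to\infty$, so $\ell$ is arbitrary. This completes the proof of Theorem~\ref{T1}.

\section{The special case $\alpha=2$}

Now $L=1/\mu$ is constant. As $m$ and $n-m$ tend to infinity, (\ref{f}) converges locally uniformly to the function $f_0=f_0(\eta;w)$ of (\ref{poisson}). On the real axis, $f_0(\xi;\mu Y)$ is a positive multiple of
\begin{equation}\label{heat}
\Psi(Y,t)=\frac1{\sqrt{2\pi t}}\sum_{k\in\Z}\xi_k\,e^{-(Y-k)^2/2t}\qquad\text{at }t=1/\mu,
\end{equation}
and $\Psi$ solves $\partial_t\Psi=\frac12\partial_Y^2\Psi$.

We first exclude multiple zeros. For each $t$, the function $\Psi(\cdot,t)$ is analytic and not identically zero. At a zero of order $r\ge2$, the function $\phi=\partial_Y^{r-2}\Psi$ satisfies $\phi=\phi_Y=0$, and the Jacobian of $(\phi,\phi_Y)$ equals $-\frac12\phi_{YY}^2\ne0$. For fixed $r$ and $K$, the points of $[-K,K]\times[1/K,K]$ where $\phi=\phi_Y=0$ and $|\phi_{YY}|\ge1/K$ thus form a compact discrete set, which is finite. Only countably many fixed values of $t$ can occur with positive probability in a random finite set. Hence, for $\mu$ outside a countable set, the real zeros of $f_0$ are almost surely simple. Fix such a $\mu$.

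Choose $c$ such that $f_0$ almost surely has no zero on the lines $a=c$ and $a=c+\mu$. Let $Z(\xi)$ be the number of its zeros on the cylinder between these lines, and $Z_+(\xi)$ the number of those with $b=0$. Let $\iota(\xi)$ be the winding number of $f_0$ along $a=c$. The identity
\[
f_0(T\xi;w)=e^{-w-\mu/2}f_0(\xi;w+\mu)
\]
gives $\langle Z_+\rangle=\Phi_+(\mu)$ and $Z=1+\iota\circ T-\iota$. Since $Z\ge0$ and $\iota(T^n\xi)/n\to0$ in probability, Birkhoff's theorem yields $\langle Z\rangle=1$.

By Hurwitz's theorem and symmetry under conjugation, the two counts for $f$ agree with those for $f_0$ once $m$ and $n-m$ exceed some finite $K(\eta)$. Sum over the $m$ with $K(T^m\xi)\le K$, and then let $K\to\infty$. We find that the positive roots of $P_n$ number at least $(\langle Z_+\rangle-o(1))n$, and the other roots at least $(1-\langle Z_+\rangle-o(1))n$. As there are at most $n$ roots, $N_n^+/n\to\Phi_+(\mu)$.

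The limit $\mu\to\infty$ follows from (\ref{descartes}) with $\ell=1/\mu$. As $\mu\to0$, section 4 shows that, with probability tending to one, all windows with $m\ge L^2$ and $n-m\ge L^2$ are good for $\xi$. The summation over windows then applies unchanged and gives $\Phi_+(\mu)=\theta_+/\pi+O(\eps)$ for small $\mu$. This proves Theorem~\ref{T3}.

\section{The case of factorial weights}

For $Q_n$ the windows have length of order $n$, so both ends of the sum matter. We take $L=n$, fix a typical $\xi$, and regard all functions of $x$ as functions of $w$ through $x=n^\beta e^w$. Put $c(z)=\Gamma(1+z)^{-\beta}$ and
\[
E(x)=\sum_{k\ge0}c(k)x^k,\qquad F(x)=\sum_{k\ge0}\xi_kc(k)x^k=u\big(E(xe^{i\theta})\big).
\]
The following substitute for (\ref{poisson}) is proved in Appendix B.

\begin{lemma}\label{LE}
There are an entire function $\Lambda$ and an integer $l_0$ such that
\[
E(e^\zeta)=\sum_{|l|\le l_0}\Lambda(\zeta+2\pi il)+O(1)\qquad(\re\zeta\ge0,\ |\im\zeta|\le4\pi),
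\]
and $\Lambda(\beta\log n+w)\preceq\beta e^{a/\beta}\cos\min(|b|/\beta,\pi/2)$ in $\C$.
\end{lemma}

For $0\le t\le\pi$ define $h(t)=\cos\min(t/\beta,\pi/2)$ if $\beta\ne1$, and $h(t)=\cos t$ if $\beta=1$. Inequality (\ref{carrier}), combined with Lemma~\ref{LE} or with $E(x)=e^x$ when $\beta=1$, gives
\[
F\preceq U(w):=\beta e^{a/\beta}h(d(b)).
\]
We first show that, in all cases of Theorem~\ref{T4}, $F\simeq U$ in a strip around the real axis.

\paragraph{The case $\theta_+<\pi\beta/2$ or $\beta=1$.} Given $a$ and an open interval meeting $\Sigma$, choose $j=ne^{a/\beta}+o(n)$ by (R). At $|x|=j^\beta$, the largest of the numbers $c(k)|x|^k$ has index $j$ and equals $e^{\beta j+o(j)}$. For fixed $k$, the ratio of the term of index $j+k$ to this one tends to $1$. As in Step 3 above, (\ref{visible}) shows that every limit $v$ of $F$ equals $\beta e^{a/\beta}$ on $\R+i\Sigma$.

For each endpoint $\theta_1$ of a gap, we apply Lemma~\ref{Lhopf} to $v-\re\beta e^{(w-i\theta_1)/\beta}$, as in Step 4. We get $F\simeq U$ in the region $d(b)<\pi\beta/2$, and in all of $\C$ if $\beta=1$.

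\paragraph{The case $\theta_+>\pi\beta/2$, $\beta\ne1$.} Here $\beta<2$, so $\beta$ is not an integer. Regard $u$ as carried by $[\theta_+,2\pi-\theta_+]$, and put $X(z)=u(e^{iz(\theta-\pi)})$. This entire function satisfies $X(k)=(-1)^k\xi_k$, so it is not identically zero. By (\ref{carrier}),
\[
|X(z)|\le C_\delta\,e^{\delta|z|+(\pi-\theta_+)|\im z|}.
\]
Since $\theta_+>\pi\beta/2$, Stirling's formula allows us to close the contour to the right in
\[
F(x)=\frac i2\int_{-1/2-i\infty}^{-1/2+i\infty}\frac{X(z)c(z)}{\sin\pi z}\,x^z\,dz\qquad(x>0),
\]
and the residue theorem proves this identity.

Move the contour to $\re z=-3/2$, keeping a loop around the segment $[-3/2,-1]$. The vertical parts contribute $O(x^{-3/2})$. Near the segment we have $X(z)c(z)/\sin\pi z=(z+1)^\gamma\phi(z)$, where $\phi$ is holomorphic and $\phi(-1)\ne0$. The exponent $\gamma$ equals $\beta-1$ plus the order of vanishing of $X$ at $-1$. Thus $\gamma>-1$ and $\gamma\notin\Z$. The loop contributes
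\[
\pm\frac{\sin\pi\gamma}{x}\int_0^{1/2}t^\gamma\phi(-1-t)\,x^{-t}dt\ \sim\ \frac{C}{x(\log x)^{\gamma+1}},\qquad C\ne0 .
\]
Hence $\log|F(x)|=O(\log x)$ as $x\to+\infty$, and every limit of $F$ vanishes on the real axis. In the strip $|b|<\theta_+-\pi\beta/2$ we have $U=0$, so the maximum principle gives $F\simeq U$ there.

\paragraph{Truncation at degree $n$.} Termwise estimates based on (\ref{growth}) and Stirling's formula give
\[
F-Q_n\preceq a+\beta\quad(a\le0),\qquad Q_n\preceq a+\beta\quad(a\ge0).
\]
The function $1+\log s-s\,h(\theta_+)$ is strictly increasing on $(0,1]$ and has exactly one zero $s$ there. Put $a_*=\beta\log s$. On the real axis, $U>a+\beta$ for $a<a_*$, and $U<a+\beta$ for $a_*<a\le0$. It follows that $Q_n\simeq U$ near $(-\infty,a_*)$.

Let $v$ be a limit of $Q_n$. Then $v\le a+\beta$ in a connected open set containing $(a_*,\infty)$ and the half-plane $a>0$. As in section 3, Cauchy's inequality with an index $k=n-o(n)$ shows that equality is attained on the line $a=1$. Thus $v=a+\beta$ in this whole set. By upper semicontinuity $v(a_*)>-\infty$, so $\Delta v$ has no atom at $a_*$. Hence $\Delta v$ gives no mass to $[a_*,\infty)$.

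The ends of the axis are negligible. Since $v=a+\beta$ for $a>0$, Jensen's formula shows that only $o(n)$ roots have $a>1$. Applied at the origin with $|Q_n(x)|\le C\exp(C|x|^{1/\beta})$, it also shows that $O(1+ne^{-A/\beta})$ roots have $a<-A$. It therefore suffices to count the roots in compact intervals $J\subset(-\infty,a_*)$.

\paragraph{The count.} The measure $\Delta U$ gives no mass to the real axis in three cases:
\begin{itemize}
\item if $\theta_+=0$, because then $h(d(b))=1-O(b^2)$ has no corner at $b=0$;
\item if $\theta_+>\pi\beta/2$ and $\beta\ne1$, because then $U=0$ near the axis;
\item if $\beta=1$ and $\theta_+=\pi$, because then $U=-e^a\cos b$ is harmonic.
\end{itemize}
In each of these cases $N_n^+=o(n)$, as Theorem~\ref{T4} asserts.

In the remaining cases put $H(w)=\beta e^{(w+i\theta_+)/\beta}$, so that $U=\max\{\re H(w),\re H(\bar w)\}$ near the axis. Again regard $u$ as carried by $[\theta_+,2\pi-\theta_+]$. If $0<\theta_+<\pi\beta/2$, we split $F$ according to the terms $l\ge0$ and $l<0$ of Lemma~\ref{LE}. The bounded remainder can be put in the first part, since $\re H>0$ near the axis. If $\beta=1$ and $0<\theta_+<\pi$, we instead write $u$ as a sum of functionals carried by $[\theta_+,\pi]$ and $[\pi,2\pi-\theta_+]$ \cite[Section 9.1]{Hor}, and apply each to $\exp(xe^{i\theta})$.

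In both cases, near the axis, the first part is $\preceq\re H(w)$ and the second is $\preceq\re H(\bar w)$. Near $J$, the difference $Q_n-F$ can be added to the first part. Lemma~\ref{Lcrystal} now applies to $Q_n$ with $\Theta(a)=\beta e^{a/\beta}\sin(\theta_+/\beta)$. Letting $J$ exhaust $(-\infty,a_*)$, we obtain
\[
\frac{N_n^+}n\longrightarrow\frac{\Theta(a_*)}\pi=\frac{\beta s}\pi\sin\frac{\theta_+}\beta .
\]
This proves Theorem~\ref{T4}.

\section{A qualitative picture of the two thresholds}

This section is an interpretation and plays no part in the proofs. By (\ref{f}) and (\ref{heat}), near $Y=m$ the polynomial resembles a diffusing field. The field starts from masses $\xi_k$ on the integers and is observed at time $L\propto m^{2-\alpha}$.

For $\alpha>2$ this time tends to zero. The sign changes of the initial data have no time to annihilate, and Descartes' bound is attained. For $\alpha<2$ the time tends to infinity, and the mode of frequency $\theta$ is damped by $e^{-L\theta^2/2}$. Only the lowest frequencies present survive. If these reach down to $0$, the field coarsens and its zeros become sparse. If they stop at $\theta_+>0$, the field looks locally like $\cos(\theta_+Y+\text{const})$, whose zeros have spacing $\pi/\theta_+$.

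The surviving wave has relative size $e^{-cm^{2-\alpha}}$. It competes with the disturbance caused by cutting the sequence at $k=0$, whose relative size is $e^{-cm^\alpha}$. The wave wins when $\alpha>1$. For factorial weights both exponents are linear in $m$, and their crossing is the transition at $\beta_c$. The value $\beta=1$ is exceptional because $1/\Gamma(1+z)$ is entire and vanishes at the negative integers, so that the cut leaves no trace.

\section{Conclusion}

For stationary ergodic coefficients with a logarithmic moment, the family (\ref{P}) has two mechanisms of condensation. For $\alpha>2$ the fraction of real roots depends only on the signs of the coefficients. For $1<\alpha<2$ it depends only on the spectral gaps at $0$ and $\pi$, and each such gap produces a crystal of real roots with period $\pi/\theta_\pm$. The second mechanism sets in discontinuously among the factorial weights.

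We have left open the critical value $\beta=\beta_c\ne1$, where we expect the answer to depend on the behavior of the spectral measure at the edge of the gap. We have also left open the exceptional values of $\mu$ at $\alpha=2$. It would be interesting to determine the fluctuations of $N_n^\pm$ in the new phase, and the distance over which its crystalline order persists.

\appendix

\section{Proof of Lemma~\ref{Lvis}}

We use the multiplier theorem of Beurling and Malliavin \cite{BM} in the following form. \emph{If $\Omega\ge0$ is Lipschitz on $\R$ and $\int\Omega(y)(1+y^2)^{-1}dy<\infty$, then for every $\delta>0$ there is a nonzero function}
\begin{equation}\label{mult}
M(y)=\int_{-\delta}^\delta\kappa(t)e^{iyt}dt,\qquad\kappa\in L^2,
\end{equation}
\emph{with $|M|\le e^{-\Omega}$ on $\R$.}

Let $\eta$ be the given sequence, and take
\[
\Omega(y)=2\log(1+|y|)+\max_k\big(\log^+|\eta_k|-|y-k|\big)_+ .
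\]
This function is Lipschitz. The $k$th tent in the maximum has area $(\log^+|\eta_k|)^2$ and width $o(|k|)$, so (\ref{growth}) makes the integral converge. Let $\mathcal M_\delta$ be the space of functions (\ref{mult}) with $\sum_k|M(k)\eta_k|<\infty$. By the theorem, $\mathcal M_\delta\ne\{0\}$. This space is stable under $M\mapsto M^*$ and, by the Paley--Wiener theorem, under dividing out a zero. It therefore contains a nonzero function that is real on $\R$, and its elements have no common zero in $\C$.

Let $\theta_0\in I$ be a point of the spectrum. Choose $\delta$ so that $[p_1,p_2]=[\theta_0-4\delta,\theta_0+4\delta]\subset I$. We claim that
\begin{equation}\label{nonzero}
(\kappa*\hat\eta)(\theta)=\sum_kM(k)\eta_ke^{-ik\theta}\ne0
\end{equation}
for some $M\in\mathcal M_\delta$ and some $\theta\in(p_1+\delta,p_2-\delta)$.

Suppose not. There is a hyperfunction $v$ supported in $[p_1,p_2]$ that equals $\hat\eta$ on $(p_1,p_2)$ \cite[Section 9.2]{Hor}. For each $M\in\mathcal M_\delta$, the convolution $\kappa*v$ vanishes on $(p_1+\delta,p_2-\delta)$. Taking the transform $\check v(y)=v(e^{iy\theta})$, we obtain
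\[
M\check v=A_M+B_M,
\]
where $A_M$ and $B_M$ are transforms of hyperfunctions supported within distance $\delta$ of $p_1$ and of $p_2$, respectively. For two elements $M,\tilde M$ of $\mathcal M_\delta$ this gives
\[
\tilde MA_M-MA_{\tilde M}=MB_{\tilde M}-\tilde MB_M .
\]
The two sides are transforms of hyperfunctions with disjoint supports, so both vanish. The quotient $A=A_M/M$ is thus independent of $M\ne0$. It is entire, because the functions $M$ have no common zero. By Lindel\"of's theorem on entire quotients, it is of exponential type.

Now take $M\neq0$ real on $\R$. Being also bounded there, $M$ has completely regular growth and a nonnegative indicator. The indicator of $A_M=MA$ is therefore the sum of those of $M$ and $A$ \cite[Chapters III and V]{Levin}. So the indicator of $A$ does not exceed that of $A_M$. By P\'olya's theorem \cite[Chapter I]{Levin}, $A$ is the transform of a hyperfunction supported in $[p_1-\delta,p_1+\delta]$. The same holds for $B=B_M/M$ at $p_2$. Since $\check v=A+B$, we find that $v$, and hence $\hat\eta$, vanishes near $\theta_0$. This contradiction proves (\ref{nonzero}).

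Fix $M$ and $\theta$ as in (\ref{nonzero}), and let $2\eps>0$ be the modulus of that sum. For weights $\omega$ as in (\ref{visible}), put $S(t)=\sum_k\omega_k\eta_ke^{-ikt}$. Then $(\kappa*S)(\theta)$ differs from (\ref{nonzero}) by at most
\[
\frac1K\sum_k|M(k)\eta_k|+\sum_{|k|>K}|M(k)\eta_k|,
\]
which is less than $\eps$ for large $K$. As $[\theta-\delta,\theta+\delta]\subset I$, we get $\sup_I|S|\ge\eps/\|\kappa\|_{L^1}\ge1/K$ for large $K$, uniformly in $\omega$. Since $\eta$ is real, this is (\ref{visible}). \qed

\section{Proof of Lemma~\ref{LE}}

Write $z=-\frac12+te^{i\psi}$ with $|\psi|\le\pi/2$, and $\zeta=p+iq$. Stirling's formula gives $\log\Gamma(y+\frac12)=y\log y-y+O(1)$ for $\re y\ge0$. Hence
\begin{equation}\label{stirling}
|c(z)e^{z\zeta}|\le Ce^{-p/2}\exp\Big(t\big[(p+\beta-\beta\log t)\cos\psi-(q-\beta\psi)\sin\psi\big]\Big).
\end{equation}

Define $\Lambda(\zeta)=\int_{-1/2}^\infty c(z)e^{z\zeta}dz$. Given a small $\eps>0$, rotate the ray of integration to the angle $\psi$ that has the sign of $q$ and satisfies $|\psi|=\min(|q|/\beta,\pi/2-\eps)$. Then $(q-\beta\psi)\sin\psi\ge0$. The function $t(p+\beta-\beta\log t)$ has maximum $\beta e^{p/\beta}$, and it is at most $-\beta t$ for $t\ge e^{2+p/\beta}$. For $p\ge0$ we conclude that
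\[
|\Lambda(\zeta)|\le C_\eps\,e^{p/\beta}\exp\big(\beta e^{p/\beta}\cos\psi\big).
\]
With $p=\beta\log n+a$ and $\eps$ arbitrary, this is the stated bound on $\Lambda$.

Next let $\Gamma_\pm$ be the rays leaving $-\frac12$ at angles $\pm\pi/4$. By the residue theorem,
\[
E(e^\zeta)=\int_{\Gamma_+}\frac{c(z)e^{z\zeta}}{1-e^{2\pi iz}}\,dz+\int_{\Gamma_-}\frac{c(z)e^{z\zeta}e^{-2\pi iz}}{1-e^{-2\pi iz}}\,dz .
\]
Expand both fractions as finite geometric sums. The terms $e^{2\pi ilz}$ with $|l|\le l_0$ give $\sum_{|l|\le l_0}\Lambda(\zeta+2\pi il)$. The two remainders are
\[
\int_{\Gamma_\pm}\frac{c(z)\,e^{z(\zeta\pm2\pi i(l_0+1))}}{1-e^{\pm2\pi iz}}\,dz .
\]
Choose $l_0$ with $2\pi(l_0+1)\ge4\pi+\pi\beta/2+1$. For $|q|\le4\pi$, (\ref{stirling}) allows us to rotate these rays to $\psi=\pm\pi/2$, the denominators staying away from zero. On the vertical rays the integrands are $O(e^{-p/2-t})$, so both remainders are bounded for $p\ge0$. \qed

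\end{document}
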